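\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Optimal posterior contraction radius]{The exact optimal posterior contraction radius for a Lipschitz dispersion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a factor $1+o(1)$, the smallest $L_2$-radius at which a posterior can contract uniformly over the Lipschitz dispersion coefficients of a linear stochastic differential equation. The constant is given by a variational formula. One fixed prior attains this radius, no sequence of priors improves on it, and point estimators do strictly better.
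\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a Brownian motion and $s$ a positive deterministic function, and consider
\begin{equation}\label{sde}
dX_t=s(t)\,dW_t,\qquad X_0=0,\qquad t\in[0,1].
\end{equation}
We observe $X^{(n)}=(X_{i/n})_{i=1}^n$ and wish to recover the true dispersion coefficient $s_0$. Call the intervals $((i-1)/n,i/n]$ cells, and let $\bar s_i$ be the root mean square of $s$ over the $i$th cell. The increments $Y_i=X_{i/n}-X_{(i-1)/n}$ are independent $N(0,\bar s_i^2/n)$ variables. The likelihood, and the posterior for a prior $\Pi$, are therefore
\[
L_n(s)=\prod_{i=1}^n\Big(\frac{n}{2\pi\bar s_i^2}\Big)^{1/2}\exp\Big(-\frac{nY_i^2}{2\bar s_i^2}\Big),
\qquad
\Pi(ds\mid X^{(n)})=\frac{L_n(s)\Pi(ds)}{\int L_n\,d\Pi}.
\]
The posterior contracts with radius $\varepsilon_n$ if the mass it assigns to $\{\|s-s_0\|_2>\varepsilon_n\}$ tends to zero in probability.

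Consistency in this model is due to \citet{gs14}. \citet{gs16} considered coefficients that have a bounded derivative and are bounded away from zero and infinity. Under a prior mass condition they obtained the radius $\widetilde Mn^{-1/3}\log n$ with a large unspecified $\widetilde M$. The minimax order is $n^{-1/3}$, see \citet{hoffmann97}, and they asked whether the logarithm is needed. It is not: for a histogram prior, \citet{gmss20} proved contraction with radius $h_nn^{-1/3}$ for every $h_n\to\infty$, and the general theorems of \citet{gv07} offer another route. In related models, rates without logarithms have also been obtained adaptively; see \citet{hrs15} and \citet{gz16}. Lower bounds on posterior rates appear in \citet{castillo08}, \citet{hrs15} and \citet{gms20}. These results identify the radius at best up to a multiplicative constant.

Exact constants are classical for point estimators. See \citet{pinsker80} and \citet{ep96} for Sobolev ellipsoids, and \citet{dj98} for Besov bodies, where the constant is the value of a variational problem. In those classes the constraint is placed on the coefficients in an orthonormal basis, which is not so for a bound on $\|s'\|_\infty$. Moreover, an optimal estimator does not supply a prior whose whole posterior is equally accurate.

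Here we find the best possible radius, including its constant, for the model, the class and the loss of \citet{gs16}. The optimisation is over all priors. We also show that the answer differs from the one for point estimators.

Section \ref{result} states the theorem and Section \ref{discussion} comments on it. Section \ref{proof} derives it from seven lemmas, which are proved in the Appendix.

We write $\|\cdot\|_2$ for the norm of $L_2[0,1]$, $|\cdot|$ for other Hilbert norms, and $\nu(f)=\int f\,d\nu$. The relation $a_n\sim b_n$ means that $a_n/b_n\to1$. The letter $C$ denotes constants that may change from line to line.

\section{Main theorem}\label{result}

\begin{defin}
For $0<\kappa<\K<\infty$ and $M>0$, let $\X$ consist of all $s:[0,1]\to[\kappa,\K]$ with $|s(t)-s(u)|\le M|t-u|$ for all $t,u$.
\end{defin}

\begin{assump}\label{standing}
The sample $X^{(n)}$ comes from \eqref{sde} with $s=s_0\in\X$. A prior for $s$ is any Borel probability measure on the almost everywhere positive elements of $L_2[0,1]$.
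\end{assump}

The constant comes from a Gaussian problem. Let $H$ be a Euclidean space or $L_2[0,T]$. Observe $y=\theta+\xi$, where $\theta\in H$ and $\xi$ is standard Gaussian (white) noise. For measures $\pi$ and $\mu$ on $H$ put
\begin{gather*}
\pi^y(dg)\propto e^{\langle g,y\rangle-|g|^2/2}\pi(dg),\\
r(\theta,\pi)=\E\int|g-\theta|^2\,\pi^{\theta+\xi}(dg),\qquad r(\mu,\pi)=\int r(\theta,\pi)\,\mu(d\theta).
\end{gather*}
Thus $\pi^y$ is the posterior and $r$ is the mean squared error of a draw from it.

\begin{defin}
For $\Theta\subset H$ let $V(\Theta)=\sup_\mu\inf_\pi r(\mu,\pi)$, where $\mu$ and $\pi$ run over the finitely supported probability measures on $\Theta$ and on $H$, respectively. Let $\mathcal L_T\subset L_2[0,T]$ be the set of $1$-Lipschitz functions that vanish at $0$ and $T$. Define
\[
\Gamma=\sup_{T>0}\frac{V(\mathcal L_T)}{T},\qquad
\varepsilon_n(s_0)=\Big(\frac{M}{2n}\Big)^{1/3}\Big(\Gamma\int_0^1s_0(t)^{4/3}\,dt\Big)^{1/2}.
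\]
\end{defin}

\begin{thm}\label{main}
The universal constant $\Gamma$ satisfies $0.31<\Gamma<0.79$. Under Assumption \ref{standing} the following hold.
\begin{enumerate}[(a)]
\item There is a prior $\Pi$, depending on $M$ but not on $n$, $\kappa$ or $\K$, such that for every $c>1$
\[
\lim_{n\to\infty}\sup_{s_0\in\X}\E_{s_0}\Pi\big(\|s-s_0\|_2>c\,\varepsilon_n(s_0)\mid X^{(n)}\big)=0.
\]
\item For every $0<c<1$, with the infimum taken over all priors,
\[
\liminf_{n\to\infty}\inf_{\Pi}\sup_{s_0\in\X}\E_{s_0}\Pi\big(\|s-s_0\|_2>c\,\varepsilon_n(s_0)\mid X^{(n)}\big)>0.
\]
\item There are estimators $\hat s_n$ such that
\[
\lim_{n\to\infty}\sup_{s_0\in\X}\mathbb P_{s_0}\big(\|\hat s_n-s_0\|_2>0.94\,\varepsilon_n(s_0)\big)=0.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The class of \citet{gs16} consists of the differentiable members of $\X$, which are uniformly dense in $\X$. By Fatou's lemma the expectation in (b) is lower semicontinuous in $s_0$. Hence the theorem holds unchanged for their class. \qed
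\end{rem}

\begin{rem}
The proof of (b) only uses coefficients within $O(n^{-1/3})$ of an arbitrary constant $a\in(\kappa,\K)$. Letting $a\uparrow\K$ shows that the optimal radius not depending on $s_0$ is $\Gamma^{1/2}(M\K^2/(2n))^{1/3}$. This is less than $0.71\,(M\K^2/n)^{1/3}$. \qed
\end{rem}

\section{Discussion}\label{discussion}

Parts (a) and (b) replace $\widetilde Mn^{-1/3}\log n$ by the exact threshold for uniform contraction. By (b) and (c), the radius of every posterior exceeds that of a good estimator by at least six per cent. The reason is that the posterior covariance is the derivative of the posterior mean, so a posterior that follows the data must have some spread.

The usual tools for exact constants do not apply directly. An estimator may be projected on the parameter set, tuned by a pilot estimator, or moved to an asymptotically equivalent experiment. A posterior treated in any of these ways need not remain a posterior.

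For the upper bound, the main difficulty is to pass from functions pinned at both ends, which define $\Gamma$, to functions with unknown local slopes. We fold a nearly affine function into a pinned one by a linear map (Lemma \ref{fold}). We then modify the resulting prior so that it has the right order of risk on all other Lipschitz functions (Lemma \ref{robust}). Finally we use the fact that a Lipschitz function is nearly affine at most scales (Lemma \ref{scales}). For the lower bound, the difficulty is that a prior may charge functions that are almost zero on some cells, where the likelihood is far from Gaussian. Lemma \ref{limit} shows that in the limit this can only act as an independent randomisation of the prior.

Several ingredients are borrowed. The minimax Bayes scheme is that of \citet{pinsker80} and \citet{dj98}. The multiscale inequality \eqref{dor} is a discrete case of a theorem of \citet{dorronsoro85}. Gaussian integration by parts is used as in \citet{stein81}. Isolating one block or one observation is the cavity method, see \citet{talagrand11}, and the independence argument in Lemma \ref{limit} is that of \citet{basu55}.

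The result has limitations. We have no closed form for $\Gamma$, and we do not treat adaptation to $M$ or higher smoothness. Part (a) is an existence statement, whereas the theorem of \citet{gs16} covers every prior on their class that satisfies a mass condition. Our prior is built from randomly selected histogram priors that depend on $n$. An artificial modification near $t=0$ turns them into one fixed prior, which is not supported on $\X$. Part (b) covers priors supported on $\X$, but we do not know whether one of them attains the bound.

\section{Proof of Theorem \ref{main}}\label{proof}

Put
\[
H_d=\Big\{\theta\in\R^d:\sum_i\theta_i=0\Big\},\qquad
\Theta_{d,\lambda}=\{\theta\in H_d:|\theta_{i+1}-\theta_i|\le\lambda\text{ for }1\le i<d\}.
\]
A \emph{random prior} is one drawn from a finite list, independently of the data. Bayes' formula is applied after the draw, and the risk is averaged over the draw. This is not the same as using the mixture as a prior.

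\begin{proof}[Proof of the bounds on $\Gamma$]
The coefficients of $f\in\mathcal L_T$ in the orthonormal sine basis satisfy $\sum_{k\ge1}(\pi k/T)^2f_k^2\le T$. Let $N=5T/8$ and $l_k=(1-k/N)_+$. Independent $N(0,l_k/(1-l_k))$ priors, which are allowed by Lemma \ref{basic}(b), have risk
\[
\sum_k\{(1-l_k)^2f_k^2+l_k^2+l_k\}\le\frac{T^3}{\pi^2N^2}+\frac{5N}6<0.781\,T.
\]

For the lower bound take $T=12^{1/3}$, so that $f(t)=\min(t,T-t)$ has norm one. Let $\mu$ be uniform on $\{f,-f\}$. With $Z$ standard normal, its Bayes risk for estimation is
\[
b=e^{-1/2}\,\E(1/\cosh Z)\ge e^{-1/2}\,\E e^{-Z^2/2}=(2e)^{-1/2}.
\]
Lemma \ref{stein}, with $P$ the projection on $f$ and $t=1$, gives $\Gamma\ge(9b-1)/(4T)>0.31$.
\end{proof}

\begin{proof}[Proof of (a)]
\emph{Step 1: random priors depending on $n$.} In this step we ignore the first cell and $Y_1$. Fix $\kappa,\K$ and $\delta\in(0,1)$. For $z\in(0,\delta)$ put
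\[
I=[\log\kappa-1,\log\K+1],\qquad\lambda(\alpha)=\sqrt2Mz^{3/2}e^{-\alpha},\qquad\lambda_j=\lambda((j-1)\delta),
\]
where $j$ runs over the finitely many integers with $\operatorname{dist}(j\delta,I)\le2$. By Lemmas \ref{scales} and \ref{basic}(c) we can choose first $z$, then $D$, and then finitely supported random priors $\pi_j$ on $H_D$, such that
\begin{equation}\label{blockrisk}
\sup_{\theta\in\Theta_{D,\lambda_j}}\E\,r(\theta,\pi_j)+3\le(\Gamma+\delta)\lambda_j^{2/3}D\quad\text{for all }j.
\end{equation}

Divide cells $2,\dots,n$ into groups of $m$ or $m+1$ consecutive cells, where $m\sim zn^{2/3}$ and the number of groups is a multiple of $D$. Divide the groups into blocks of $D$ consecutive groups. Independently for each block, draw the $\pi_j$ and a variable $U$ uniform on $\{0,1/N,\dots,(N-1)/N\}$, with $N$ chosen below. We call these the external variables. Put $j(\alpha)=\lfloor\alpha/\delta-U\rfloor$. Given the external variables, the prior makes the blocks independent, and on the $i$th group of a block it sets
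\[
\log s=\alpha+g_i/\sqrt{2m},\qquad\alpha\text{ uniform on }I,\qquad g\mid\alpha\sim\pi_{j(\alpha)}.
\]
Expectations now refer to the external variables, the data and a posterior draw. Under this joint law the blocks are independent.

Fix a block and let $a_i$ be the root mean square of $s_0$ on its $i$th group. Write $\log a_i=\alpha_0+\theta_i/\sqrt{2m}$ with $\theta\in H_D$. Since $|a_{i+1}-a_i|\le M(m+1)/n$, the increments of $\theta$ are at most $(1+o(1))\lambda(\alpha_0)$ in absolute value. Also
\[
e^\delta\lambda(\alpha_0)\le\lambda_{j(\alpha_0)}\le e^{3\delta}\lambda(\alpha_0).
\]
Hence $\theta\in\Theta_{D,\lambda_{j(\alpha_0)}}$ for large $n$. All estimates in this step are uniform in $s_0\in\X$ and in the block.

Put $t=\sqrt{2m}(\alpha-\alpha_0)$, $w_i=t+g_i-\theta_i$ and $u_i=w_i/\sqrt{2m}$. Up to a term free of the parameter, the log-likelihood of the block is
\[
\ell(w)=-\sum_{i=1}^Dm_i\Big\{u_i+\frac{\bar S_i}2(e^{-2u_i}-1)\Big\}.
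\]
Here $m_i$ is the size of group $i$, and $\bar S_i$ is the average of $nY_l^2/a_i^2$ over that group. The variables $\xi_i=\sqrt{m/2}(\bar S_i-1)$ are independent, asymptotically standard normal, and have bounded fourth moments. Locally uniformly in $(\xi,w)$, we have $\ell(w)\to\langle\xi,w\rangle-|w|^2/2$. Since the $u_i$ are bounded on the support of the prior, we also have there
\begin{equation}\label{envelope}
-C(|\xi|^2+|w|^2)\le\ell(w)\le C|\xi|^2-|w|^2/C.
\end{equation}
The prior of $t$ is flat on an interval containing $[-\sqrt{2m},\sqrt{2m}]$, and $g-\theta$ is bounded. By \eqref{envelope}, the posterior mean of $\exp(|w|^2/(2C))$ is at most $C'e^{C'|\xi|^2}$. Consequently $\E|w|^4\le C$, also conditionally on the external variables, with $C$ independent of $N$.

Fix the external variables, and suppose that $\alpha_0$ is at distance at least $\delta/(3N)$ from the jumps of $j(\cdot)$. Then the conditional mean of $|w|^2$ is
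\[
2+r(\theta,\pi_{j(\alpha_0)})+o(1).
\]
To see this, pass to a subsequence along which $\theta$ converges and $j(\alpha_0)$ is constant. Apply dominated convergence, justified by \eqref{envelope}, and then the fourth moment bound. In the limit $t$ has a flat prior independent of $g$, and $Dt^2$ contributes $2$.

The distance condition fails for at most one value of $U$. If $N$ is large, that value contributes at most $1/2$ to $\E|w|^2$. By \eqref{blockrisk}, for large $n$,
\[
\E|w|^2\le(\Gamma+\delta)e^{2\delta}\lambda(\alpha_0)^{2/3}D.
\]

Let $\tilde s_0$ be the step function with values $a_i$. The integral of $(s-\tilde s_0)^2$ over the block is at most $C|w|^2/n$, and it equals
\[
\frac{e^{2\alpha_0}}{2n}\big\{(1+o(1))|w|^2+O(|w|^3m^{-1/2})\big\}.
\]
A block has length $\sim Dzn^{-1/3}$, so
\[
\sum_{\text{blocks}}\frac{e^{2\alpha_0}}{2n}\lambda(\alpha_0)^{2/3}D\sim\Big(\frac M{2n}\Big)^{2/3}\int_0^1s_0^{4/3}.
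\]
Thus $\int_{1/n}^1(s-\tilde s_0)^2$ has mean at most $(1+\delta/\Gamma+o(1))e^{2\delta}\varepsilon_n(s_0)^2$. Its variance is $O(n^{-5/3})=o(\varepsilon_n(s_0)^4)$. Moreover $|\tilde s_0-s_0|\le2M\delta n^{-1/3}$. Given $c>1$, Chebyshev's inequality shows that for small enough $\delta$
\[
\sup_{s_0\in\X}\mathbb P\Big(\int_{1/n}^1(s-s_0)^2>c\,\varepsilon_n(s_0)^2\Big)\to0.
\]

We now diagonalise. Let $\X_n$ be the class with bounds $1/k_n$ and $k_n$, where $k_n\to\infty$ slowly enough. For all large $n$ we obtain priors $\Pi_{n,q}$, $0\le q<Q_n$, for the restriction of $s$ to $(1/n,1]$, such that
\begin{equation}\label{list}
\sup_{s_0\in\X_n}\frac1{Q_n}\sum_q\E_{s_0}\Pi_{n,q}\Big(\int_{1/n}^1(s-s_0)^2>(1+k_n^{-1})\varepsilon_n(s_0)^2\Bigm|Y_2,\dots,Y_n\Big)\to0.
\end{equation}
The uniform weights come from rounding the probabilities to rationals and repeating entries.

\emph{Step 2: removing the randomness.} We let $S=nY_1^2$ select $q$. Fix $n$. As $s_0$ ranges over $\X_n$, the densities of $S$ form a compact subset of $L_1$. We can therefore choose $h>0$ small, and then $k^*$ large, with the following property. Uniformly on $\X_n$, the variable $k^\circ=\lfloor S/h\rfloor$ exceeds $k^*$ with probability at most $1/n$, and the law of $k^\circ\bmod Q_n$ is within $1/n$ of the uniform law in total variation.

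For $\beta\ge1$ and $0\le k\le k^*$ define $v_k$ by $1/(2v_k)=\beta(k^*+1-k)$. The prior $\Pi_n$ picks $k$ with probability proportional to $v_k^{1/2}e^{-\beta hk(k+1)/2}$. It then sets $\bar s_1^2=v_k$ and uses $\Pi_{n,\,k\bmod Q_n}$ on $(1/n,1]$. The posterior probability of $k$ is proportional to
\[
\exp\big(\beta\{kS-hk(k+1)/2\}\big)
\]
times a positive function of $(k,Y_2,\dots,Y_n)$ that does not involve $\beta$. When $k^\circ\le k^*$, the expression in braces almost surely has the unique maximiser $k^\circ$. The posterior probability of $k^\circ$ then tends to one as $\beta\to\infty$.

This convergence in probability is uniform on $\X_n$, because the densities $L_n(s_0)$ are bounded by a fixed multiple of the density for $s\equiv k_n$. Choose $\beta$ so that the expected posterior probability of $\{k\ne k^\circ\}$ is at most $2/n$. Now $k^\circ$ is independent of $Y_2,\dots,Y_n$, and for $s_0\in\X$ the first cell contributes at most $(1+\K^2)/n$ to $\|s-s_0\|_2^2$. So \eqref{list} gives (a) with $\Pi_n$ in place of $\Pi$, whatever the shape of $s$ inside the first cell.

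\emph{Step 3: removing the dependence on $n$.} Let $R_n(s)=L_n(s)/L_n(s_0)$. By the domination just noted, there are $e_n>0$ such that $\int R_n\,d\Pi_n\ge e_n$ with probability at least $1-1/n$, uniformly on $\X_n$. Choose positive weights $p_n$ with sum one and $\sum_{l>n}p_l\le p_ne_n/n$.

The first factor of $R_n(s)$ tends to zero as $\bar s_1\to0$, uniformly over $s_0\in\X_n$ and $1/n\le S\le n$. Hence there is a non-decreasing $\omega:(0,1]\to(0,1]$ such that, for all $n$, this factor is at most $p_ne_n/n$ whenever $\bar s_1\le\omega(1/n)$ and $1/n\le S\le n$. Complete the definition of $\Pi_n$ by setting $s=\min(v_k^{1/2},\omega)$ on $(0,1/(n+1)]$. On the rest of the first cell, let $s$ be the constant that makes $\bar s_1^2=v_k$.

Put $\Pi=\sum_lp_l\Pi_l$. If $l<n$, then $\Pi_l$-almost every $s$ is at most $\omega(1/n)$ on $(0,1/n]$. The factors of $R_n(s)$ are independent with mean one, so
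\[
\E_{s_0}\Big[1_{\{1/n\le S\le n\}}\sum_{l\ne n}p_l\int R_n\,d\Pi_l\Big]\le\frac{2p_ne_n}n.
\]
By Markov's inequality, the posterior weight of the component $\Pi_n$ tends to one in probability, uniformly on $\X$. This proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Fix $a\in(\kappa,\K)$ and $c<c'<1$. Choose $T$ and a finitely supported $\mu$ on $\mathcal L_T$ with $\inf_\pi r(\mu,\pi)>c'^2\Gamma T$. Put
\[
m=\big\lfloor nT(a^2/(2nM^2))^{1/3}\big\rfloor,\qquad\tau=m/(nT).
\]
Form $\lfloor n/m\rfloor$ consecutive blocks of $m$ cells, with left endpoints $t_j$. Draw $f_j$ independently from $\mu$. Set $s_0(t)=a+M\tau f_j((t-t_j)/\tau)$ on block $j$, and $s_0=a$ on the remaining cells. Then $\|s_0-a\|_\infty=O(n^{-1/3})$, and $s_0\in\X$ for large $n$.

Take any prior and fix a block. Number its cells $1,\dots,m$, put $h_i=\bar s_i/a-1$, and define $h^0$ from $s_0$ in the same way. The triangle inequality on each cell gives
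\[
\int_{\text{block}}(s-s_0)^2\ge\frac{a^2}{2n}\,2|h-h^0|^2.
\]
Condition on the increments outside the block. The marginal posterior of $h$ is then the posterior, given the increments inside the block, for a prior that depends only on those outside. That prior is independent of $f_j$ and of the increments inside.

Identify the linear span of the atoms of $\mu$ with $\R^k$ through an orthonormal basis $\phi_1,\dots,\phi_k$. The columns of the matrix $((T/m)^{1/2}\phi_l(iT/m))_{i,l}$ are asymptotically orthonormal. Orthonormalising them gives an isometry $J:\R^k\to\R^m$ with entries $O(m^{-1/2})$. Since $2nM^2\tau^3/a^2\to1$, we have $\sqrt2h_i^0=(Jf_j)_i+o(m^{-1/2})$ uniformly in $i$. So Lemma \ref{limit} applies to every block. For large $n$ and all priors, averaging also over $s_0$, we get
\begin{equation}\label{meanloss}
\E\int\|s-s_0\|_2^2\,\Pi(ds\mid X^{(n)})\ge\Big\lfloor\frac nm\Big\rfloor\frac{a^2}{2n}c'^2\Gamma T\sim c'^2\varepsilon_n(a)^2.
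\end{equation}

Choose $C$ so that $\mathcal B=\{\|s-a\|_2\le C\varepsilon_n(a)\}$ contains the ball $\{\|s-s_0\|_2\le c\,\varepsilon_n(s_0)\}$ for each of these $s_0$. Let $p$ be the supremum in (b) for a given $\Pi$. If $p<1$, then $\Pi(\mathcal B)>0$. Conditioning the prior on $\mathcal B$ can only increase the posterior mass of those balls. Applying \eqref{meanloss} to the conditioned prior gives $c'^2\le c^2+4C^2p+o(1)$, uniformly in $\Pi$. This proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
Let $\lambda$ be small and $q=\lfloor\lambda^{-2/3}\rfloor$. Let $P$ average a vector of $H_D$ over consecutive runs of $q$ coordinates, the last run possibly being shorter. Its rank is at most $D/q$. On $\Theta_{D,\lambda}$ we have
\[
|\theta-P\theta|^2\le\lambda^2q^2D/12\le\lambda^{2/3}D/12.
\]
In the notation of Lemma \ref{stein}, it follows that $b_P\ge b-\lambda^{2/3}D/12$ for every finitely supported $\mu$ on $\Theta_{D,\lambda}$. That lemma with $t=1/2$ yields
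\[
V(\Theta_{D,\lambda})\ge\frac{25}{16}b-\frac3{64}\lambda^{2/3}D-\frac D{16q}.
\]
Let $D\to\infty$ through powers of two and then $\lambda\to0$. By Lemma \ref{scales}, the upper limit of $\sup_\mu b/(\lambda^{2/3}D)$ is at most $0.64\,\Gamma+0.07<0.87\,\Gamma$.

For estimation of a Gaussian mean in a compact set, the classical minimax theorem provides a Bayes rule with maximal risk $\sup_\mu b$. This rule is bounded and continuous. In Step 1 we can thus replace the $\pi_j$ by such rules $\hat g_j$, with $0.87\,\Gamma$ in place of $\Gamma+\delta$ in \eqref{blockrisk}.

On a block, let $\hat a_i^2=a_i^2\bar S_i$, which is observable. Let $\alpha$ be the mean of the $\log\hat a_i$, truncated to $I$. Let $g$ be the value of $\hat g_{j(\alpha)}$ at the projection of $(\sqrt{2m}\log\hat a_i)_i$ on $H_D$. Define $s$ and $w$ from $(\alpha,g)$ as in Step 1. Then $|w|\le C(1+|\xi|)$, and $\sqrt{2m}\log(\hat a_i/a_i)-\xi_i\to0$ in probability. The remaining calculation of Step 1 therefore applies, with $Dt^2$ now contributing $1$.

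Averaging the block estimate over the $N$ values of $U$ removes the randomisation and, by convexity, preserves the moment bounds. We obtain the radius $(\sqrt{0.87}+O(\delta))\varepsilon_n(s_0)$, and $\sqrt{0.87}<0.94$.
\end{proof}

\appendix
\section*{Appendix}

On a Euclidean space $H$ we also allow as a prior any measure $\pi$ such that
\[
p_\pi(y)=\int e^{-|g-y|^2/2}\pi(dg)
\]
is finite and positive for all $y$. Lebesgue measure, for example, has risk $2\dim H$. Risks add under products of priors on orthogonal subspaces. We put
\[
v_\lambda=\lambda^{2/3}(\Gamma^{1/2}+\lambda^{2/3})^2.
\]
We denote by $Q$ the orthogonal projection in $\R^d$ on the complement of the affine sequences. In Lemmas \ref{fold}--\ref{scales}, $\lambda>0$ is fixed, and constants may depend on it but not on the dimension.

\begin{lemma}\label{basic}
Let $H$ be Euclidean.
\begin{enumerate}[(a)]
\item Let $|\theta|\le R_0<R$. Conditioning a probability measure $\nu$ on $\{|g|\le R\}$, if this set has positive mass, increases $\nu(|g-\theta|^2)$ by a factor of at most $((R+R_0)/(R-R_0))^2$.
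\item For finitely supported $\mu$, the infimum of $r(\mu,\pi)$ over all priors equals the infimum over the finitely supported ones.
\item If $\Theta$ is compact and $v>V(\Theta)$, there is a finitely supported random prior with $\sup_{\theta\in\Theta}\E\,r(\theta,\pi)\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The loss is at most $(R+R_0)^2$ inside the ball and at least $(R-R_0)^2$ outside it. This gives (a). For (b), restrict the prior to a large ball, normalise it, and approximate it weakly by finitely supported measures on that ball. The risks converge by bounded convergence.

For (c), take $V(\Theta)<v'<v$. By (a) there is a ball such that $\sup_\mu\inf_\pi r(\mu,\pi)<v'$ even when $\pi$ is restricted to that ball. The risk functions of such priors are equicontinuous on $\Theta$. On any finite subset of $\Theta$, the separating hyperplane theorem gives a finite convex combination of them that is at most $v'$. It remains to take a sufficiently fine subset.
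\end{proof}

\begin{lemma}\label{contraction}
Let $H$ be Euclidean, and let $A:H\to H'$ be linear with $\|A\|\le1$ and $A\Theta\subset\Theta'$. With $B=\mathrm{Id}-A^*A$,
\[
V(\Theta)^{1/2}\le V(\Theta')^{1/2}+\min\Big\{\sup_{\theta\in\Theta}|B\theta|,\ (2\tr B)^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Given $\mu$, choose a finitely supported $\pi'$ that is nearly optimal for the image of $\mu$ under $A$. Let $\zeta$ be independent centred Gaussian noise with covariance $\mathrm{Id}-AA^*$. Then $Ay+\zeta$ is an observation of $A\theta$ in standard noise. Draw $g'$ from its $\pi'$-posterior.

For fixed $\zeta$, the law of $A^*g'$ is proportional to $e^{\langle g,y\rangle}$ times a measure that does not depend on $y$. Every such family is a posterior, for the prior obtained on multiplying that measure by $e^{|g|^2/2}$. The error is $A^*(g'-A\theta)-B\theta$.

The family $N(By,B)$ has the same form, and the form is preserved by convolution. Hence $A^*g'+By+B^{1/2}\zeta'$, with $\zeta'$ independent standard normal, is also a posterior draw for fixed $\zeta$. Its error is $A^*(g'-A\theta)+B\xi+B^{1/2}\zeta'$, and $\E|B\xi+B^{1/2}\zeta'|^2\le2\tr B$.

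In both cases, apply Minkowski's inequality, fix a value of $\zeta$ that is no worse than average, and use Lemma \ref{basic}(b).
\end{proof}

\begin{lemma}\label{fold}
For every $v>v_\lambda$ there is $\eta>0$ such that, for all large $d$, the set
\[
\mathcal N=\{\theta\in\Theta_{d,\lambda}:|Q\theta|\le\eta d^{3/2}\}
\]
satisfies $V(\mathcal N)<vd$.
\end{lemma}

\begin{proof}
Let $\Theta^\circ$ be the set of $x\in\R^d$ with $|x_{i+1}-x_i|\le\lambda$ for $0\le i\le d$, where $x_0=x_{d+1}=0$. Let $Ax$ be the piecewise linear function with value $\lambda^{-1/3}x_i$ at $i\lambda^{2/3}$. It belongs to $\mathcal L_T$ for $T=(d+1)\lambda^{2/3}$, and
\[
(A^*Ax)_i=(x_{i-1}+4x_i+x_{i+1})/6.
\]
Thus $\|A\|\le1$, and $|x-A^*Ax|\le\lambda\sqrt d$ on $\Theta^\circ$. Lemma \ref{contraction} gives $V(\Theta^\circ)\le v_\lambda(d+1)$.

Fix a small $\delta>0$. Choose a smoothed sawtooth $\Psi\in C_c^\infty(0,1)$ with $|\Psi|\le\delta$, $|\Psi'|\le1$ and $\int\Psi'^2\ge1-\delta$. Write $\theta\in H_d$ as $\theta_i=\sigma(i-(d+1)/2)+u_i$ with $u=Q\theta$, and define the linear map
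\[
(A_0\theta)_i=\sigma d\,\Psi(i/d)+\Psi'(i/d)u_i.
\]
The sequence $(i-(d+1)/2)_i$ has squared norm $\sim d^3/12$, so $\|A_0\|\le1+4\delta$ for large $d$. Restricting $A_0$ to the range of $Q$, which has codimension two in $\R^d$, shows that
\[
\tr A_0^*A_0\ge\sum_i\Psi'(i/d)^2-2\ge(1-2\delta)d.
\]

Let $\theta\in\mathcal N$. The least squares slope $\sigma$ is a weighted average of increments, so $|\sigma|\le\lambda$, and the increments of $u$ are at most $2\lambda$ in absolute value. If $u^*=\max_i|u_i|$, then at least $u^*/(8\lambda)$ coordinates satisfy $|u_i|\ge u^*/2$. Hence $u^*\le C\eta^{2/3}d$. It follows that
\[
\big|(A_0\theta)_{i+1}-(A_0\theta)_i-\Psi'(i/d)(\theta_{i+1}-\theta_i)\big|\le C\|\Psi''\|_\infty(d^{-1}+\eta^{2/3}).
\]
Also $A_0\theta$ vanishes near both ends. For small $\eta$ and large $d$, the contraction $A_1=A_0/(1+4\delta)$ therefore maps $\mathcal N$ into $\Theta^\circ$, and $\tr(\mathrm{Id}-A_1^*A_1)\le10\delta d$. By Lemma \ref{contraction},
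\[
V(\mathcal N)\le(\sqrt{v_\lambda}+\sqrt{20\delta})^2(d+1).
\]
It suffices to take $\delta$ small.
\end{proof}

\begin{lemma}\label{robust}
For every $v>v_\lambda$ there is $C_*$ such that, for all large $d$, some random prior $\tilde\pi$ on $H_d$ satisfies
\[
\E\,r(\theta,\tilde\pi)\le vd+C_*d^{-2}|Q\theta|^2\quad\text{for all }\theta\in\Theta_{d,\lambda}.
\]
\end{lemma}

\begin{proof}
Choose $v'>v_\lambda$ and $\delta\in(0,1)$ with $(1+\delta)v'<v$. Lemmas \ref{fold} and \ref{basic}(c) give $\eta$ and a random prior $\pi$ with risk at most $v'd$ on $\mathcal N$. Write $y=\theta+\xi$, $L(g)=|g-\theta|^2$ and $\varrho(g)=|g-y|$.

\emph{Normalisation.} Rescale each realisation of $\pi$ so that $\log p_\pi(\xi)$ has mean zero. We have $|\nabla\log p_\pi(y)|^2\le\pi^y(\varrho^2)$, and $\E\,\pi^y(\varrho^2)\le Cd$ for $\theta\in\mathcal N$. The set $\mathcal N$ is convex and contains $0$, and its elements have norm at most $\lambda d^{3/2}$. Apply the Gaussian Poincar\'e inequality $\operatorname{Var}F(\xi)\le\E|\nabla F(\xi)|^2$ at $0$, and integrate the gradient along the segment from $0$ to $\theta$.This gives
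\begin{equation}\label{evidence}
\E|\log p_\pi(y)|\le Cd^2,\qquad\theta\in\mathcal N.
\end{equation}

\emph{Capping the mass.} Let $\Delta=\Lambda d^2$, with $\Lambda\ge1$ chosen below. Constants do not depend on $\Lambda$ until it is fixed. Partition $H_d$ into unit cubes, and let $\mathcal H$ be the union of the cubes whose $\pi$-mass exceeds $e^\Delta$. Obtain $\pi_1$ by scaling $\pi$ down to mass $e^\Delta$ on each of these cubes. Summing over all cubes gives
\begin{equation}\label{cap}
\int e^{-t\varrho^2/2}\,d\pi_1\le e^{\Delta+C_td},\qquad t>0.
\end{equation}

Suppose that $\mathcal H\ne\emptyset$; otherwise $\pi_1=\pi$. Let $\varrho_0=\operatorname{dist}(y,\mathcal H)$. The nearest capped cube shows that
\begin{equation}\label{near}
p_\pi(y)\ge p_{\pi_1}(y)\ge\exp\big(\Delta-(\varrho_0+\sqrt d)^2/2\big).
\end{equation}
By \eqref{cap} and \eqref{near}, for $0<t<1$,
\[
\pi_1^y\big(e^{(1-t)\varrho^2/2}\big)\le e^{(1+t)\varrho_0^2/2+C_td}.
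\]
With $c_t=(1+t)/(1-t)$, Jensen's inequality gives $\pi_1^y((\varrho^2-c_t\varrho_0^2)_+)\le C_td$.

The function $(\varrho_0^2-\varrho^2)_+$ vanishes on $\mathcal H$, and $\pi_1^y\ge\pi^y$ off $\mathcal H$. Therefore $\pi_1^y(\min(\varrho,\varrho_0)^2)\le\pi^y(\min(\varrho,\varrho_0)^2)$. Together these bounds give $\pi_1^y(\varrho^2)\le c_t\pi^y(\varrho^2)+C_td$. Since $|\sqrt L-\varrho|\le|\xi|$, taking $t$ small yields
\begin{equation}\label{compare}
\pi_1^y(L)\le(1+\delta)\pi^y(L)+C_\delta(d+|\xi|^2)1_{\mathcal E},\qquad\mathcal E=\{\pi^y(\mathcal H)>\delta/2\}.
\end{equation}
The indicator may be inserted because, off $\mathcal E$, we have $p_{\pi_1}(y)\ge(1-\delta/2)p_\pi(y)$ and hence $\pi_1^y\le(1+\delta)\pi^y$.

On $\mathcal E$ we have $\varrho_0^2\le2\pi^y(\varrho^2)/\delta$, so \eqref{near} implies
\[
\Delta\le\log p_\pi(y)+2\pi^y(\varrho^2)/\delta+d.
\]
By \eqref{evidence} and Markov's inequality, $\mathbb P(\mathcal E)\le C_\delta/\Lambda$ for $\theta\in\mathcal N$. The Cauchy--Schwarz inequality in \eqref{compare} now gives
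\begin{equation}\label{capped}
\E\,r(\theta,\pi_1)\le(1+\delta)v'd+C_\delta\Lambda^{-1/2}d,\qquad\theta\in\mathcal N.
\end{equation}

\emph{A second component.} Let $\gamma=32\Lambda/(\eta^2d)$, which is at most $1/2$ for large $d$. Let $\pi_0$ have Lebesgue density proportional to $\exp(\gamma|Qg|^2/(2+2\gamma))$, scaled so that
\[
p_{\pi_0}(y)=\exp(-\Delta+\gamma|Qy|^2/2).
\]
Its posterior is $N(y+\gamma Qy,\mathrm{Id}+\gamma Q)$, and so
\begin{equation}\label{second}
\pi_0^y(L)\le2d+8|\xi|^2+2\gamma^2|Q\theta|^2.
\end{equation}
Take $\tilde\pi=\pi_0+\pi_1$. Its posterior is $w_0\pi_0^y+w_1\pi_1^y$, with weights $w_i\propto p_{\pi_i}(y)$. We distinguish three cases.

First suppose that $|Q\theta|^2\le\eta^2d^3/128$. Then $\theta\in\mathcal N$ and $\log p_{\pi_0}(y)\le-3\Delta/4+|\xi|^2$. Outside an event of probability at most $C_\delta/\Lambda$, we have both $p_{\pi_1}(y)\ge p_\pi(y)/2$ and $|\xi|^2-\log p_\pi(y)\le\Delta/2$. These imply $w_0\le2e^{-\Delta/4}$. Thus $\E w_0\le C_\delta/\Lambda$. By \eqref{capped}, \eqref{second} and the Cauchy--Schwarz inequality,
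\[
\E\,r(\theta,\tilde\pi)\le(1+\delta)v'd+C_\delta\Lambda^{-1/2}d+2\gamma^2|Q\theta|^2.
\]
Fix $\Lambda$ so large that the first two terms sum to at most $vd$. The bound then has the required form.

In the other two cases $d\le128\eta^{-2}d^{-2}|Q\theta|^2$. By \eqref{second} it suffices to show that $\E[w_1\pi_1^y(L)]\le Cd$. If $\theta\in\mathcal N$, this follows from \eqref{capped}. If $\theta\notin\mathcal N$, then $|Qy|^2\ge\eta^2d^3/2-|\xi|^2$, so $\log p_{\pi_0}(y)\ge7\Delta-\gamma|\xi|^2/2$. By \eqref{cap},
\[
w_1\pi_1^y(L)\le\frac{\int Le^{-\varrho^2/2}\,d\pi_1}{p_{\pi_0}(y)}\le C(1+|\xi|^2)\,e^{-6\Delta+Cd+\gamma|\xi|^2/2}.
\]
The expectation of the right-hand side tends to zero as $d\to\infty$.
\end{proof}

\begin{lemma}\label{scales}
As $D\to\infty$ through powers of two, $\limsup V(\Theta_{D,\lambda})/D\le v_\lambda$.
\end{lemma}

\begin{proof}
Let $\theta\in\Theta_{D,\lambda}$, and write $\theta_I$ for its restriction to a dyadic interval $I\subset\{1,\dots,D\}$. We first show that
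\begin{equation}\label{dor}
\sum_I|I|^{-2}|Q\theta_I|^2\le\lambda^2D.
\end{equation}
Let $c_J$ be the Haar wavelet coefficients of $(\theta_i-\theta_{i-1})_{i=1}^D$, where $\theta_0=\theta_1$. Then $\sum_Jc_J^2\le\lambda^2D$. Up to an affine sequence, $\theta_I$ equals $\sum_{J\subset I}c_J\chi_J$, where $\chi_J$ is the sequence of partial sums of the Haar vector on $J$. Each $\chi_J$ is supported in $J$ and has norm at most $|J|/2$. Use disjointness within a level and the Cauchy--Schwarz inequality across levels. This gives
\[
|I|^{-2}|Q\theta_I|^2\le\frac12\sum_{J\subset I}\frac{|J|}{|I|}c_J^2,
\]
and summing over $I$ proves \eqref{dor}.

Fix $v>v_\lambda$ and a large power of two $d_0$. Choose $d$ uniformly from $d_0,2d_0,\dots,D$. For each dyadic interval of length $d$, use the random prior of Lemma \ref{robust} on the zero-sum vectors supported in that interval. On the remaining $D/d-1$ dimensions of $H_D$ use Lebesgue measure. By \eqref{dor}, the average risk on $\Theta_{D,\lambda}$ is at most
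\[
\Big(v+\frac2{d_0}+\frac{C_*\lambda^2}{1+\log_2(D/d_0)}\Big)D.
\]
For any $\mu$, some realisation of this prior is no worse than average. By Lemma \ref{basic}(b), the display therefore bounds $V(\Theta_{D,\lambda})$. Let $D\to\infty$, then $d_0\to\infty$, and then $v\downarrow v_\lambda$.
\end{proof}

\begin{lemma}\label{limit}
Let $\mu$ be a finitely supported probability measure on $\R^k$. Let $J=J_m:\R^k\to\R^m$ be linear isometries with entries $O(m^{-1/2})$. For each atom $\theta$ of $\mu$, let $h^\theta\in\R^m$ satisfy
\[
\max_i|\sqrt2h_i^\theta-(J\theta)_i|=o(m^{-1/2}).
\]
Consider the model $S_i=(1+h_i)^2Z_i^2$, $1\le i\le m$, with independent standard normal $Z_i$. For a prior $\Pi$ on $(-1,\infty)^m$, let $\nu$ be the posterior. Then
\[
\liminf_{m\to\infty}\inf_\Pi\int\E_{h^\theta}\,\nu\big(2|h-h^\theta|^2\big)\,\mu(d\theta)\ge\inf_\pi r(\mu,\pi).
\]
\end{lemma}

\begin{proof}
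Take any sequence of priors, and a subsequence along which the risks have a finite limit. By Lemma \ref{basic}(a), at the cost of a factor arbitrarily close to one, we may assume that the priors are supported in $\{\sqrt2|h|\le R\}$ for a fixed $R$.

For $\theta\in\R^k$, let $P_\theta$ be the law of $S_i=(1+\sqrt2(J\theta)_i)Z_i^2$. If $\theta$ is an atom, these variances differ from $(1+h_i^\theta)^2$ by $o(m^{-1/2})$. The two laws are then at total variation distance $o(1)$. Put $x=\sqrt2J^*h$, so that $|x|\le R$. Since $\sqrt2|h-h^\theta|\ge|x-\theta|-o(1)$, it suffices to bound $\int\E_\theta\,\nu(|x-\theta|^2)\,\mu(d\theta)$ from below.

Let $y=J^*(S-\mathbf1)/\sqrt2$. Under $P_0$, the central limit theorem and a Taylor expansion give
\begin{equation}\label{lan}
y\Rightarrow N(0,\mathrm{Id}),\qquad\log\frac{dP_\theta}{dP_0}=\langle\theta,y\rangle-\frac{|\theta|^2}2+o_P(1).
\end{equation}
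Define a probability measure by $\rho(dh)\propto e^{-\langle x,y\rangle}\nu(dh)$. It depends on the data only through the weight $\exp(\sum_iS_i\chi_i(h))$, where
\[
\chi_i(h)=\tfrac12\{1-(1+h_i)^{-2}\}-(JJ^*h)_i,\qquad|(JJ^*h)_i|\le Cm^{-1/2}.
\]

Fix continuous functions $\varphi_1,\dots,\varphi_p$ of $x$, and put $F(\rho)=\prod_l\rho(\varphi_l)$. We claim that
\begin{equation}\label{ancillary}
\E_\theta F(\rho)-\E_0F(\rho)\to0\quad\text{for every }\theta\in\R^k.
\end{equation}
For a function $f$ of $h$, write
\[
\partial_fF(\rho)=\sum_l\Cov_\rho(\varphi_l,f)\prod_{l'\ne l}\rho(\varphi_{l'}).
\]
This is linear in $f$. Let $h^\perp=h-JJ^*h$ and $q_i=\rho(h_i^2)+1/m$, so that $\sum_iq_i\le C$. Under $P_{t\theta}$, $0\le t\le1$, we have $S_i=b_iZ_i^2$ with $b_i=1+\sqrt2t(J\theta)_i$. We show that
\begin{equation}\label{parts}
\E[(Z_i^2-1)F(\rho)]=2b_i\,\E[\partial_{h_i^\perp}F(\rho)]+O\big(\E[(1+Z_i^2)q_i]\big).
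\end{equation}

Let $G=\{|h_i|\le1/2\}$. If $\Pi(G)=0$, then $q_i\ge1/4$ and \eqref{parts} is immediate. Otherwise let $\rho_G=\rho(\cdot\mid G)$. We have $\rho(G^c)\le4q_i$ and $\rho_G(h_i^2)\le\rho(h_i^2)$. Moreover $h_i^\perp$ is bounded, and $|\chi_i-h_i^\perp|\le Ch_i^2$ on $G$. Hence
\begin{equation}\label{cavity}
|F(\rho_G)-F(\rho)|+|\partial_{\chi_i}F(\rho_G)-\partial_{h_i^\perp}F(\rho)|\le Cq_i.
\end{equation}
Regard $F(\rho_G)$ as a function $\Phi(S_i)$, with the other observations fixed. Because $\chi_i$ is bounded on $G$, this function has bounded first and second derivatives, and
\[
\Phi'=\partial_{\chi_i}F(\rho_G),\qquad|\Phi''|\le C\rho_G(\chi_i^2)\le Cq_i.
\]
Two applications of the identity $\E[(Z^2-1)f(Z)]=\E[Zf'(Z)]$ give
\[
\E[(Z_i^2-1)\Phi(S_i)]=2b_i\E[Z_i^2\Phi'(S_i)]=2b_i\E[\Phi'(S_i)]+4b_i^2\E[Z_i^2\Phi''(S_i)].
\]
With \eqref{cavity}, this proves \eqref{parts}.

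Differentiating the density of $P_{t\theta}$ yields
\[
\frac d{dt}\E_{t\theta}F(\rho)=\sum_i\frac{(J\theta)_i}{\sqrt2\,b_i}\,\E[(Z_i^2-1)F(\rho)].
\]
Insert \eqref{parts}. The main terms cancel, since $\sum_i(J\theta)_ih_i^\perp=0$ for every $h$. The remainder is at most $Cm^{-1/2}\E\max_i(1+Z_i^2)=O(m^{-1/2}\log m)$. This proves \eqref{ancillary}.

Let $\bar\rho$ be the law of $x$ under $\rho$. It takes values in the compact space of probability measures on $\{|x|\le R\}$. Along a further subsequence, $(\bar\rho,y)\Rightarrow(\bar\rho_\infty,y_\infty)$ under $P_0$. By \eqref{lan} and Le Cam's third lemma \citep[Theorem 3.10.7]{vw96}, the pair also converges under $P_\theta$. Its limit law has density $e^{\langle\theta,y_\infty\rangle-|\theta|^2/2}$ with respect to the limit under $P_0$. So \eqref{ancillary} says that
\[
\E\big[F(\bar\rho_\infty)e^{\langle\theta,y_\infty\rangle-|\theta|^2/2}\big]=\E F(\bar\rho_\infty)\quad\text{for all }\theta\in\R^k.
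\]
By uniqueness of Laplace transforms, $\E[F(\bar\rho_\infty)\mid y_\infty]$ is constant. The functions $F$ span a dense algebra, by the Stone--Weierstrass theorem. Hence $\bar\rho_\infty$ and $y_\infty$ are independent. They remain independent in the limit under $P_\theta$, where $\bar\rho_\infty$ keeps its law and $y_\infty$ is $N(\theta,\mathrm{Id})$.

Finally, the law of $x$ under $\nu$ is proportional to $e^{\langle x,y\rangle}\bar\rho(dx)$. So $\nu(|x-\theta|^2)$ is a bounded continuous function of $(\bar\rho,y)$. Its $P_\theta$-mean converges to $\E\,r(\theta,\pi_\infty)$, where $\pi_\infty(dx)\propto e^{|x|^2/2}\bar\rho_\infty(dx)$. The law of $\pi_\infty$ does not depend on $\theta$, and integration with respect to $\mu$ completes the proof.
\end{proof}

\begin{lemma}\label{stein}
In the Gaussian problem let $\mu$ and $\pi$ be finitely supported, let $\theta\sim\mu$, and put $\hat\theta=\E[\theta\mid y]$. For an orthogonal projection $P$ of rank $k$, let $b=\E|\hat\theta-\theta|^2$ and $b_P=\E|P(\hat\theta-\theta)|^2$. Then, for $0\le t\le1$,
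\[
r(\mu,\pi)\ge b+tb_P-t^2(k-b_P)/4.
\]
\end{lemma}

\begin{proof}
Let $\hat g$ and $\Sigma$ be the mean and covariance of $\pi^y$, and let $e^2=\E|\hat g-\hat\theta|^2$. Then $r(\mu,\pi)=b+e^2+\E\tr\Sigma$. The derivative of $\hat g$ with respect to $y$ is $\Sigma$, so integration by parts gives
\[
\E\tr(P\Sigma)=\E\langle P\xi,\hat g\rangle=\E\langle P(y-\hat\theta),\hat g\rangle.
\]
For $\pi=\mu$ this reads $b_P=\E\langle P(y-\hat\theta),\hat\theta\rangle$. Also $\E|P(y-\hat\theta)|^2=k-b_P$, because $P(y-\hat\theta)=\E[P\xi\mid y]$. Thus $\E\tr(P\Sigma)\ge b_P-e(k-b_P)^{1/2}$. Use $\tr\Sigma\ge t\tr(P\Sigma)$ and minimise over $e$.
\end{proof}

\end{document}
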